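# DC programming for a class of nonlinear bilevel programs: instance-optimal subdivision in fixed dimension and feasibility of DCA

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel programs in $n$ bounded variables with a DC objective and linear constraints, whose second level asks for a Karush-Kuhn-Tucker point of a quadratic program. When the concave part of the objective is a multiple of $-\|z\|^2$, we give a branch and bound algorithm that is instance-optimal in the following sense. For every instance and every tolerance $\varepsilon\ge0$, it solves at most $83n\,36^nN(\varepsilon)$ subproblems, each a program of the same class with a convex objective. Here $N(\varepsilon)$ is at most the number of vertices of any subdivision into polytopes that certifies the tolerance by convex envelopes of the concave part. For the same objectives and an exact penalty, we show that the algorithm of Le Thi, Pham Dinh, Nguyen Canh and Thoai reduces its penalized gap to $\varepsilon$ in $O(\varepsilon^{-n/2})$ iterations, but is not instance-optimal. We also answer their open question on DCA: for any difference of finite convex functions and a large penalty parameter, the penalty term never increases.

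**Keywords** Bilevel programming · DC programming · DCA · Branch and bound · Instance optimality · Finite termination

## 1 Introduction

A DC function is a difference $f=f_1-f_2$ of convex functions, which we take to be finite on $\mathbb R^n$. This article concerns the bilevel program

$$\alpha:=\min\{f(z):\ z=(x,y)\in Z,\ y\in K(x)\},\tag{1}$$

where $Z\subset\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$ is a polyhedron and $K(x)$ is the set of Karush-Kuhn-Tucker points of

$$\min_y\{y^TPx+\tfrac12y^TQy+q^Ty:\ Dx+Ey+b\le0\}.\tag{2}$$

The matrix $Q$ is symmetric, possibly indefinite, and (2) has $p$ constraints. Put $w=-Dx-Ey-b$, $Z'=\{z\in Z:w\ge0\}$ and

$$C=\{X=(z,\lambda):\ z\in Z',\ \lambda\ge0,\ Px+Qy+q+E^T\lambda=0\},\qquad \theta(X)=\sum_{i=1}^p\min\{\lambda_i,w_i\}.$$

Then (1) is equivalent to

$$\min\{f(z):\ X\in C,\ \theta(X)=0\}.\tag{3}$$

We assume throughout that $Z'$ is bounded and that (1) is feasible. Its feasible set $\Omega$ is then a union of at most $2^p$ polytopes. We write $\Omega^*$ for its solution set.

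Le Thi, Pham Dinh, Nguyen Canh and Thoai [11] solve (1) by an algorithm, GOA, that combines the DC algorithm (DCA) with branch and bound. They give two results. For $f_2=\frac\rho2\|\cdot\|^2$, GOA converges [11, Proposition 12]. No rate is given, and finiteness is obtained only for convex $f$. For concave $f$ and large $\tau$, DCA applied to $f+\tau\theta$ does not increase $\theta$ [11, Proposition 2]. The extension of the latter to general DC functions is stated as an open problem [11, Remark 3].

More is known for related global methods. Worst-case bounds of order $\varepsilon^{-d/2}$, for a suitable dimension $d$, hold for grid methods in quadratic programming [18] and for cutting-plane methods in DC programming [14]; see also [15]. Second-order bounding limits the number of boxes near a nondegenerate minimizer [3,19]. Finite rules exist for separable concave programs and other programs with extreme-point solutions [1,17]. Comparisons with the best certificate of each individual instance were developed in Lipschitz optimization [2,6], and we borrow that point of view. The rule used by GOA is the $\omega$-subdivision of Falk and Soland [4], for which we know of no bound of optimal order.

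We prove three results. The first two keep the hypothesis $f_2=\frac\rho2\|\cdot\|^2$ of [11].

- **An instance-optimal algorithm (Theorem 6, the main result).** Its number of subproblems is within a factor depending only on $n$ of the size of the best subdivision for the given instance. The competing subdivision may use arbitrary polytopes and may be chosen with full knowledge of the problem, but must bound by convex envelopes of $-f_2$. No logarithmic factor is lost, and $\varepsilon=0$ is allowed. The algorithm is therefore finite whenever some such subdivision proves exact optimality.
- **A rate for GOA (Proposition 4).** With an exact penalty, GOA reduces the gap of the penalized problem to $\varepsilon$ in $O(\varepsilon^{-n/2})$ iterations, and this exponent is sharp. Yet GOA can be infinite on instances where the new algorithm is finite.
- **Feasibility of DCA (Proposition 1).** The open problem of [11] has a positive answer, for every choice of subgradients.

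The factor in Theorem 6 is exponential in $n$, and one subproblem may require up to $2^p$ convex programs. Optimality is claimed for the spatial subdivision, not for the treatment of complementarity.

Section 2 recalls DCA and Sect. 3 proves its feasibility property. Section 4 treats the global algorithms. Examples are given in Sect. 5 and conclusions in Sect. 6.

## 2 DC programming and DCA

To minimize a difference $g_1-g_2$ of convex functions over a convex set, DCA [13] chooses $u^k\in\partial g_2(X^k)$ and takes for $X^{k+1}$ a minimizer of $g_1-\langle u^k,\cdot\rangle$ over that set. The values of $g_1-g_2$ do not increase.

Global methods bound the concave part from below instead. The convex envelope of $-f_2$ on a polytope with vertex set $V$ is given by [7]

$$z\mapsto\min\Big\{-\sum_{v\in V}t_vf_2(v):\ t\ge0,\ \sum_vt_v=1,\ \sum_vt_vv=z\Big\}.\tag{4}$$

Norms without a subscript, distances and diameters are Euclidean.

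## 3 DCA for solving the penalized program

For $0<c\le+\infty$ and $\tau>0$, consider

$$\min\{F_\tau(X):=f(z)+\tau\theta(X):\ X\in C_c\},\qquad C_c=\{X\in C:\|\lambda\|_\infty\le c\}.\tag{5}$$

For $I\subset\{1,\dots,p\}$ let $\ell_I(X)=\sum_{i\in I}w_i+\sum_{i\notin I}\lambda_i$. These functions are affine and nonnegative on $C$, and $\theta=\min_I\ell_I$. Put $\mathcal A(X)=\{I:\ell_I(X)=\theta(X)\}$.

A DCA step for (5) chooses $u^k\in\partial f_2(z^k)$ and a convex combination $\ell^k$ of the functions $\ell_I$, $I\in\mathcal A(X^k)$. It then computes

$$X^{k+1}\in\arg\min\{f_1(z)-\langle u^k,z\rangle+\tau\ell^k(X):\ X\in C_c\}.\tag{6}$$

The minimum is attained even for $c=+\infty$, because the image of $C_c$ under $X\mapsto(z,\ell^k(X))$ is a polyhedron contained in $Z'\times[0,\infty)$.

Define the finite number

$$L=\max\{\|a-u\|:\ a\in\partial f_1(z'),\ u\in\partial f_2(z),\ z,z'\in Z'\}.$$

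For a tangent cone $T$ of $C_c$ and a nonempty family $\mathcal A$ of index sets, let

$$\Gamma(T,\mathcal A)=\{d\in T:\ \langle\nabla\ell_I,d\rangle\le-1\text{ for all }I\in\mathcal A\}.$$

There are finitely many such polyhedra. Let $\kappa$ be the largest distance from the origin to a nonempty one, with $\kappa=0$ if all are empty. This number does not depend on $f$.

**Proposition 1** *Let $f_1,f_2$ be finite convex functions and let $\tau>\kappa L$. Every sequence generated by (6) from a point of $C_c$ has the following properties.*

*(i) Both $\{F_\tau(X^k)\}$ and $\{\theta(X^k)\}$ are nonincreasing.*

*(ii) The sequence $\{\theta(X^k)\}$ is eventually constant.*

*(iii) Once an iterate is feasible for (3), all later iterates are feasible and $f$ does not increase along them.*

*Proof* Put $\mathcal A=\mathcal A(X^k)$ and $\beta_k=\inf_{Y\in C_c}\max_{I\in\mathcal A}\ell_I(Y)$. We show that

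$$\theta(X^{k+1})\le\beta_k\le\theta(X^k).\tag{7}$$

The choice $Y=X^k$ gives the second inequality.

Suppose that some $Y\in C_c$ satisfies $\ell_I(Y)<\ell_I(X^{k+1})$ for all $I\in\mathcal A$. Let $T$ be the tangent cone at $X^{k+1}$. A positive multiple of $Y-X^{k+1}$ lies in $\Gamma(T,\mathcal A)$, so this set contains a vector $d$ with $\|d\|\le\kappa$. Since $C_c$ is polyhedral, $d$ is a feasible direction. The derivative of the objective of (6) at $X^{k+1}$ along $d$ is at most $L\kappa-\tau<0$, a contradiction.

Hence for every $Y\in C_c$ there is $I\in\mathcal A$ with $\theta(X^{k+1})\le\ell_I(X^{k+1})\le\ell_I(Y)$. This proves (7).

Statements (i) and (iii) follow from (7) and the descent property of DCA. Moreover $\beta_{k+1}\le\theta(X^{k+1})\le\beta_k$, and $\beta_k$ takes finitely many values. This gives (ii). □

**Remark 2** The mechanism is the stability of linear programs under small nonlinear perturbations, due to Mangasarian and Meyer [12]. For linear $f$, this penalty and its DCA are studied in [9]. Preservation of feasibility for linear $f$ and extreme subgradients follows from [8, Sect. 3.2]. Proposition 1 also covers infeasible iterates and arbitrary subgradients, and needs no bound on $\lambda$. The finiteness assertion of [11, Proposition 2] cannot extend to general $f$: for $f_1=x^2$ and $f_2=x^2/2$ on $[-1,1]$, with $\theta\equiv0$, DCA gives $x^{k+1}=x^k/2$.

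## 4 Global optimization algorithm

From now on $f_2=\frac\rho2\|\cdot\|^2$ with $\rho>0$. Dividing $f$, $\tau$ and $\varepsilon$ by $\rho/2$, we assume that $f_2=\|\cdot\|^2$. The function $f_1$ need not be differentiable.

### 4.1 Lower bound estimation

For a box $B=\prod_j[l_j,u_j]$ put

$$G_B(z)=\sum_{j=1}^n(z_j-l_j)(u_j-z_j).$$

The function $f-G_B$ is $f_1$ plus an affine function, namely the envelope (4) on $B$. If $B'\subset B$, each term of $G_{B'}$ is at most the corresponding term of $G_B$ on $B'$.

**Definition 3** Let $\varepsilon\ge0$. A finite set $V\subset\mathbb R^n$ is an *$\varepsilon$-certificate* if every $z\in\Omega$ is a convex combination $\sum_{v\in V}t_vv$ with

$$\sum_{v\in V}t_v\|v-z\|^2\le f(z)-\alpha+\varepsilon.\tag{8}$$

We denote by $N(\varepsilon)$ the least cardinality of an $\varepsilon$-certificate, with $N(\varepsilon)=+\infty$ if there is none.

Inequality (8) is equivalent to $f_1(z)-\sum_vt_v\|v\|^2\ge\alpha-\varepsilon$. Consider any branch and bound tree that subdivides into polytopes, possibly branches on complementarity, and bounds by replacing $-f_2$ with (4). If its final lower bound is at least $\alpha-\varepsilon$, then the vertices of its leaves, discarded ones included, form an $\varepsilon$-certificate. So every such tree has at least $N(\varepsilon)$ vertices, and a rectangular tree has at least $2^{-n}N(\varepsilon)$ leaves.

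When $z$ is written as a convex combination of the vertices of a box $B$, the left side of (8) equals $G_B(z)$. A fine grid therefore shows that $N(\varepsilon)<\infty$ for every $\varepsilon>0$.

### 4.2 Problem bisection: the rate of GOA

A node of GOA consists of a box $B$ and some conditions $\lambda_i=0$ or $w_i=0$. Its bound $\mu$ is the minimum of $f-G_B$ over a polyhedron of points $X\in C_c$ that have $z\in B$ and satisfy these conditions. The polyhedra shrink along the tree, and a division loses no point with $\theta=0$.

GOA selects a node with the least bound. At the solution $X$ of its relaxation, it finds the largest, $\delta$, of the $m:=n+p$ numbers

$$(z_j-l_j)(u_j-z_j)\quad(1\le j\le n),\qquad\tau\min\{\lambda_i,w_i\}\quad(1\le i\le p).$$

Accordingly, it either cuts the $j$th side of $B$ at $z_j$ (a *$j$-cut*) or branches on the $i$th complementarity pair.

As in [11], we assume here that the penalty is exact: $C_c$ contains a solution of (3), and $F_\tau\ge\alpha$ on $C_c$. Let $\mu^k$ be the least current bound, and let $\tilde\gamma^k$ be the least value of $F_\tau$ at the relaxed solutions found so far. Then $\mu^k\le\alpha\le\tilde\gamma^k$. The point attaining $\tilde\gamma^k$ is feasible for (5), though not necessarily for (3).

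**Proposition 4** *Assume that the penalty is exact. Let $\varepsilon>0$ and let $W_1,\dots,W_n$ be the side lengths of the initial box. Then GOA reaches $\tilde\gamma^k-\mu^k\le\varepsilon$ in fewer than*

$$2^p\prod_{j=1}^n\Big(1+\frac{51\,m^{3/2}W_j}{\sqrt\varepsilon}\Big)$$

*iterations.*

*Proof* Consider the tree formed by finitely many initial iterations, each starting with a gap larger than $\varepsilon$. For a divided node put $\Delta=\alpha-\mu+\varepsilon$. Since $F_\tau(X)-\mu=G_B(z)+\tau\theta(X)\le m\delta$, both $\alpha-\mu$ and $\varepsilon$ are at most $m\delta$. Hence

$$\varepsilon\le\Delta\le2m\delta.\tag{9}$$

Also, $\Delta$ does not increase along a descending path.

*Step 1: three cuts in one coordinate.* Take three consecutive $j$-cuts on a descending path, and index their data by $1,2,3$. Let $J_i$ be the interval that is cut, $t_i$ the cut point and $g_i$ the $j$th term of $G_{B_i}$. For $i<k$, the solution of relaxation $k$ is feasible for relaxation $i$. Therefore

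$$\Delta_i-\Delta_k\ge G_{B_i}(z^k)-G_{B_k}(z^k)\ge g_i(t_k)-g_k(t_k).\tag{10}$$

By symmetry, assume $J_1=[l,u]$ and $J_2=[t_1,u]$.

If $J_3=[t_1,t_2]$, the affine function $g_1-g_3$ equals $\delta_1$ at $t_1$ and is at least $\delta_2$ at $t_2$. So $\Delta_1-\Delta_3\ge\min\{\delta_1,\delta_2\}$.

Otherwise $J_3=[t_2,u]$. Let $a_1,\dots,a_4$ be the successive distances between $l<t_1<t_2<t_3<u$. Then (10) gives

$$\Delta_1-\Delta_2\ge a_1(a_3+a_4),\qquad\Delta_2-\Delta_3\ge a_2a_4.$$

If $a_2\ge a_3$, then $a_2a_4\ge a_3a_4=\delta_3$. If $a_2<a_3$, then $a_1(a_3+a_4)\ge\frac12a_1(a_2+a_3+a_4)=\frac12\delta_1$.

In all cases, by (9),

$$\Delta_1-\Delta_3\ge\tfrac12\min_i\delta_i\ge\frac{\Delta_3}{4m}.\tag{11}$$

*Step 2: the number of cuts on a path.* Put $W_0=\sqrt{2\varepsilon/m}$. Suppose a path starts at a node whose $j$th side has length $W$ and contains $k\ge1$ cuts in coordinate $j$. At each of them $\delta\le W^2/4$. By (9) and (11),

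$$\Big(1+\frac1{4m}\Big)^{\lfloor(k-1)/2\rfloor}\le(W/W_0)^2.$$

Since $\log_2(1+t)\ge t$ on $[0,1]$, we get $k\le\chi(W)$, where $\chi(W)=2+16m\log_2(W/W_0)$ for $W\ge W_0$ and $\chi(W)=0$ for $W<W_0$.

*Step 3: counting in one dimension.* Call a binary tree of subdivisions of an interval *admissible* if every node of length $W$ has height at most $\chi(W)$. Let $\Phi(W,k)$ be the largest number of leaves of an admissible tree with root length $W$ and height at most $k$.

Decompose such a tree into paths by always continuing to a longer child. The top node of a path, unless it is the root, is at most half as long as its parent. Hence the top nodes with length in $[2^iW_0,2^{i+1}W_0)$ have disjoint interiors, and there are at most $W/(2^iW_0)$ of them. Each of their paths has at most $18m(i+1)$ inner nodes. Summing over $i\ge0$ gives

$$\Phi(W,k)\le1+72mW/W_0\le1+51m^{3/2}W/\sqrt\varepsilon.\tag{12}$$

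Joining two admissible trees under a new root shows that

$$\Phi(a,k-1)+\Phi(W-a,k-1)\le\Phi(W,k)\qquad(0<a<W,\ 1\le k\le\chi(W)).\tag{13}$$

*Step 4: the product.* Consider a node with sides $W'_j$ and $p'$ unfixed complementarity pairs. Let $k_j\le\chi(W'_j)$ be the largest number of $j$-cuts on a path starting there. We claim that its subtree has at most $2^{p'}\prod_j\Phi(W'_j,k_j)$ leaves.

This follows by induction from the leaves. No $k_j$ increases in passing to a child. A complementarity branching lowers $p'$ by one. A $j$-cut lowers $k_j$ by at least one, and then (13) applies. The claim at the root and (12) complete the proof. □

### 4.3 Localization

The new algorithm works with *dyadic cubes*: a closed cube $B_0\supset Z'$ and the cubes obtained from it by repeatedly halving all sides.

A *bounding problem* is the minimization of $f_1$ plus an affine function over the intersection of $\Omega$ with a box. It is an instance of (1) with a convex objective. It can be solved exactly by at most $2^p$ convex programs, one for each face $\{X\in C:\ell_I(X)=0\}$. Neither $\tau$ nor $c$ is needed.

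Let $B$ be a dyadic cube of side $h$ that meets $\Omega$. One bounding problem gives

$$\mu(B)=\min_{\Omega\cap B}(f-G_B)$$

and a minimizer $\omega=\omega(B)$. We then test how fast $f$ grows away from $\omega$. Define

$$H_B(z)=\sum_{j=1}^n|z_j-\omega_j|\,\big(2h-|z_j-\omega_j|\big),\qquad\nu(B)=\min_{\Omega\cap B}(f-H_B),\qquad r(B)=\frac{f(\omega)-\nu(B)}h\ge0.$$

On each orthant with apex $\omega$, the function $H_B$ equals $G_\Pi$ for a cube $\Pi$ of side $2h$. Thus $\nu(B)$ costs $2^n$ bounding problems. On $B$ we have

$$h\|z-\omega\|_1\le H_B(z)\le2h\|z-\omega\|_1.\tag{14}$$

**Proposition 5** *If $z\in\Omega\cap B$ and $f(z)\le f(\omega)$, then $\|z-\omega\|_1\le r(B)$.*

*Proof* We have $h\|z-\omega\|_1\le H_B(z)\le f(z)-\nu(B)\le h\,r(B)$. □

If $r=r(B)$ is zero, $B$ has no children. Otherwise let $h'$ be the least of the numbers $h/2,h/4,\dots$ that is at least $\min\{2r,h/2\}$. Then

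$$h'\le h/2,\qquad h'\le4r.\tag{15}$$

The *children* of $B$ are at most $2^n$ dyadic subcubes of $B$ of side $h'$, chosen to cover $\{z\in B:\|z-\omega\|_\infty\le r\}$. This is a form of range reduction [16]. Its purpose is to skip arbitrarily many scales in one step.

### 4.4 The algorithm

**Localized Global Optimization Algorithm (LGOA)**

*Initialization.* Compute $\mu(B_0)$ and $\omega(B_0)$. Set $\mathcal R=\{B_0\}$.

*Iteration $k\ge0$.*

1. Let $z^k$ be the best of the points $\omega(B)$ computed so far. Set $\gamma^k=f(z^k)$ and $\mu^k=\min\{\gamma^k,\ \min_{B\in\mathcal R}\mu(B)\}$.
2. If $\gamma^k-\mu^k\le\varepsilon$, stop and return $z^k$.
3. Select $B\in\mathcal R$ with $\mu(B)=\mu^k$ and compute $r(B)$.
4. Solve the bounding problem of each child of $B$. Replace $B$ in $\mathcal R$ by the children that meet $\Omega$.

**Theorem 6** *Let $f=f_1-\|\cdot\|^2$ with $f_1$ finite and convex, and let $\varepsilon\ge0$.*

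*(i) Every $z^k$ is feasible for (1), and $\mu^k\le\alpha\le\gamma^k$.*

*(ii) If $N(\varepsilon)<\infty$, which always holds for $\varepsilon>0$, then LGOA stops after solving at most*

$$83\,n\,36^n\,N(\varepsilon)$$

*bounding problems.*

*(iii) If $\varepsilon=0$ and LGOA is infinite, then $\gamma^k\searrow\alpha$, $\mu^k\nearrow\alpha$, and every cluster point of $\{z^k\}$ solves (1).*

*Proof of (i)* All points $\omega(B)$ lie in $\Omega$. By Proposition 5, a global solution in a selected cube $B$ either lies in a child or equals $\omega(B)$. So at every iteration either $\gamma^k=\alpha$ or some cube of $\mathcal R$ contains a solution. In both cases $\mu^k\le\alpha$. □

For (ii), fix an $\varepsilon$-certificate $V$ with $|V|=N(\varepsilon)$ and put $\psi=f-\alpha+\varepsilon$. If a cube $B$ of diameter $R$ is selected, then $f(\omega)-\mu(B)=G_B(\omega)\le R^2/4$. Moreover $\mu(B)\le\alpha$ and $\varepsilon<\gamma^k-\mu(B)\le f(\omega)-\mu(B)$. Hence

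$$\varepsilon<R^2/4,\qquad\psi(\omega(B))\le R^2/2.\tag{16}$$

Put $M=160n$. Call a dyadic cube $U$ of diameter $s$ *critical* if there are $v,v'\in V$ with

$$\operatorname{dist}(v,U)\le\tfrac34s,\qquad s/M\le\|v-v'\|\le Ms.$$

We show that each step from a selected cube to a selected child passes a critical cube, and that critical cubes are few.

**Lemma 7** *If a cube $B$ and its child $B'$ are both selected, there is a critical cube $U$ with $B'\subset U\subsetneq B$.*

*Proof* Let $R=\sqrt n\,h$ and $R'=\sqrt n\,h'$ be the diameters. Write $\omega=\omega(B)$ and $\omega'=\omega(B')$, and let $\zeta$ attain $\nu(B)$. By (8) and (16), some $v_0\in V$ satisfies $\|v_0-\omega'\|\le R'/\sqrt2$. Put

$$\sigma=\max\{\|v-v_0\|:\ v\in V,\ \|v-v_0\|\le80nR\}.$$

We first prove that $R'\le48n\sigma$.

Let $z\in\Omega\cap B$, so that $\|z-v_0\|\le2R$. If $\|v-v_0\|>80nR$, then $\|v-z\|\ge\frac12\|v-v_0\|$, and hence $\|v-z\|^2\ge20nR\,\|v-v_0\|$. With the weights of (8) we obtain

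$$\|z-v_0\|\le\sum_vt_v\|v-v_0\|\le\sigma+\frac{\psi(z)}{20nR}.\tag{17}$$

Let $d$ be the largest distance from $v_0$ to one of $\omega,\omega',\zeta$. Any two of these three points are within $2\sqrt n\,d$ of each other in the norm $\|\cdot\|_1$.

The partial derivatives of $G_B$ are bounded by $h$ in absolute value on $B$. The minimality of $\omega$ therefore gives

$$f(\omega)-f(z)\le h\|\omega-z\|_1\qquad(z\in\Omega\cap B).\tag{18}$$

By (14) and (18),

$$h\,r(B)=f(\omega)-f(\zeta)+H_B(\zeta)\le3h\|\omega-\zeta\|_1.$$

Thus $r(B)\le6\sqrt n\,d$, and (15) yields

$$R'\le24nd.\tag{19}$$

Next, (18) gives $f(\omega)\le f(\omega')+2Rd$. The minimality of $\zeta$ and (14) give $f(\zeta)\le f(\omega')+H_B(\zeta)\le f(\omega')+4Rd$. From (16), (19) and $R'\le R/2$ we get $\psi(\omega')\le R'^2/2\le6nRd$.

So $\psi\le10nRd$ at all three points. Now (17) gives $d\le\sigma+d/2$, and (19) gives $R'\le48n\sigma$.

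The dyadic cubes $U$ with $B'\subset U\subsetneq B$ have diameters $R',2R',\dots,R/2$. Choose the largest one whose diameter $s$ satisfies $s\le M\sigma$. If $s=R/2$, then $\sigma\le80nR=Ms$. Otherwise $\sigma<2s/M\le Ms$. Finally, $\operatorname{dist}(v_0,U)\le R'/\sqrt2\le\frac34s$. Thus $v_0$ and a point attaining $\sigma$ show that $U$ is critical. □

The next lemma is a variant of the linear size bound for compressed quadtrees [10]. We prove it with the farthest-point ordering of Gonzalez [5].

**Lemma 8** *There are at most $40n\,9^n|V|$ critical cubes.*

*Proof* Order $V$ so that each $v_i$, $i\ge2$, is a point of $V$ farthest from $\{v_1,\dots,v_{i-1}\}$. Let $\varrho_i$ be that distance, and let $\varrho_1=\infty$. The numbers $\varrho_i$ are nonincreasing, and:

(a) $\|v_i-v_j\|\ge\min\{\varrho_i,\varrho_j\}$ for $i\ne j$;

(b) for $t>0$, every point of $V$ is within distance $t$ of some $v_i$ with $\varrho_i\ge t$.

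Call $i$ *active at scale $s$* if $s/(4M)\le\varrho_i\le4Ms$, and let $a(s)$ be the number of such indices.

Let $U$ be a critical cube of diameter $s$, with points $v,v'$. Apply (b) with $t=s/(4M)$ to get $v_i$ near $v$ and $v_j$ near $v'$. Then

$$i\ne j,\qquad\|v_i-v_j\|\le2Ms,\qquad\operatorname{dist}(v_i,U)\le s.$$

If $i$ is not active, then $\varrho_i>4Ms$, and (a) shows that $j$ is active. In that case $i$ is determined by $j$ and $s$: by (a), at most one point with $\varrho_i>4Ms$ lies within $2Ms$ of $v_j$.

Consequently, every critical cube of diameter $s$ is contained in one of at most $2a(s)$ balls of radius $2s$. Such a ball has volume at most $(2s)^n(2\pi e/n)^{n/2}$, and each cube has volume $(s/\sqrt n)^n$. So each ball contains at most $(8\pi e)^{n/2}\le9^n$ of these cubes.

Each index is active at no more than $1+\log_2(16M^2)\le20n$ dyadic scales. Hence $\sum_sa(s)\le20n|V|$, and the bound follows. □

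*Proof of Theorem 6 (ii) and (iii)* Assign to each selected cube $B$ that has a selected child a critical cube $U$ given by Lemma 7.

This assignment is injective. Suppose two different cubes $B_1,B_2$ receive the same $U$. Both contain $U$, so they are nested, say $B_2\subsetneq B_1$. Siblings have disjoint interiors, so $B_2$ lies in a child of $B_1$. All children of $B_1$ have the same diameter, which is at most that of $U$. This contradicts $U\subsetneq B_2$.

By Lemma 8, the number of selected cubes is therefore at most

$$1+2^n\cdot40n\,9^nN(\varepsilon)\le41n\,18^nN(\varepsilon).$$

Each costs at most $2^{n+1}$ bounding problems, and the initialization costs one. This proves (ii).

The sequence $\gamma^k$ is nonincreasing. The sequence $\mu^k$ is nondecreasing, because $\mu(B')\ge\mu(B)$ for a child $B'$ and $\gamma^{k+1}\ge\alpha\ge\mu^k$. The tolerance enters only the stopping test. Applying (ii) with every positive tolerance thus gives $\gamma^k-\mu^k\to0$. Since $\Omega$ is closed and $f$ is continuous, (iii) follows. □

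**Corollary 9** *Under the assumptions of Theorem 6 the following hold, with implied constants depending on the instance.*

*(i) $N(0)$ is finite if and only if $\Omega^*$ is finite and $f-\alpha\ge\eta\operatorname{dist}(\cdot,\Omega^*)$ on $\Omega$ for some $\eta>0$. In this case LGOA with $\varepsilon=0$ stops at an exact global solution.*

*(ii) If $\Omega^*$ is finite and $f-\alpha\ge\eta\operatorname{dist}(\cdot,\Omega^*)^2$ on $\Omega$ for some $\eta>0$, then LGOA solves $O(\log(1/\varepsilon))$ bounding problems as $\varepsilon\to0$.*

*(iii) In all cases it solves $O(\varepsilon^{-\dim\Omega/2})$ bounding problems. If $Q$ is positive definite, then $\dim\Omega\le n_1$.*

*Proof* (i) Assume that $\Omega^*$ is finite and that the growth condition holds. Cover $\Omega$ by a rectangular grid of mesh at most $\eta/\sqrt n$ whose nodes include $\Omega^*$. For $z$ in a cell $B$ and $z^*\in\Omega^*$, no $z_j^*$ lies in $(l_j,u_j)$. Hence $G_B(z)\le\eta\|z-z^*\|_1/\sqrt n\le\eta\|z-z^*\|$, and the nodes form a $0$-certificate.

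Conversely, let $V$ be a $0$-certificate whose points are at mutual distances at least $a>0$. For $z\in\Omega$, let $v_0$ be a nearest point of $V$. Then $\|v-v_0\|\le2\|v-z\|$ for all $v\in V$, so

$$\operatorname{dist}(z,V)\le\sum_vt_v\|v-v_0\|\le\frac1a\sum_vt_v\|v-v_0\|^2\le\frac4a\,(f(z)-\alpha).$$

Thus $\Omega^*\subset V$, and the growth condition holds near $\Omega^*$. It extends to $\Omega$ by compactness.

(ii) By (16), a selected cube of diameter $R$ satisfies $R>2\sqrt\varepsilon$ and is within $R/\sqrt{2\eta}$ of $\Omega^*$. There are boundedly many such cubes at each scale.

(iii) In a grid of mesh $2\sqrt{\varepsilon/n}$, the vertices of the cells meeting $\Omega$ form an $\varepsilon$-certificate. Since $\Omega$ is a finite union of polytopes, there are $O(\varepsilon^{-\dim\Omega/2})$ such cells. If $Q$ is positive definite, $K(x)$ has at most one point, so each polytope in $\Omega$ projects injectively to $\mathbb R^{n_1}$. □

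**Remark 10** As in GOA, the incumbent may be improved by DCA started from $\omega(B)$ and an associated multiplier. By Proposition 1 with $c=+\infty$ and $\tau>\kappa L$, all its iterates are feasible. Theorem 6 is unaffected, since its proof allows any feasible incumbent at least as good as the points $\omega(B)$. The DCA steps are then an additional cost.

## 5 Illustrative examples

**Example 1 (the exponent in Proposition 4).** Let $P=0$, $Q=0$, $q=0$, $Z'=[0,1]^n$ and $f\equiv0$. Then $\Omega=[0,1]^n$. By (8), the balls of radius $\sqrt\varepsilon$ about the points of an $\varepsilon$-certificate cover $\Omega$. Hence $N(\varepsilon)$ is at least a constant times $\varepsilon^{-n/2}$, and no rectangular branching rule has a smaller worst-case exponent.

**Example 2 (GOA is not instance-optimal).** Let $n_1=2$ and $n_2=1$, and let the follower minimize $y^2/2$ subject to $y\le1$. Put $s_k=4^{-k-1}$ and

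$$Z=\{(x,0):\ x\in[-s_0,1]\times[-s_1,1],\ \ 2x_1+x_2\ge0,\ \ x_1+2x_2\ge0\},$$

$$f=x_1+x_2-\tfrac15\|x\|^2,\qquad f_1=x_1+x_2+\tfrac45\|x\|^2+y^2.$$

On $C$ we have $\lambda=0$, so $\theta=0$ and $\Omega=Z$. On $\Omega$ we have $x_1+x_2\ge\|x\|/\sqrt5$ and $\|x\|\le\sqrt2$, which gives $f\ge0.16\|x\|$. Thus $\alpha=0$. By Corollary 9 (i), $N(0)$ is finite and LGOA stops with the exact solution.

Now suppose GOA holds the box $[-s_k,1]\times[-s_{k+1},1]$, as it does initially for $k=0$. Up to a constant, the relaxed objective is

$$\tfrac45\|x\|^2+s_kx_1+s_{k+1}x_2.$$

At the feasible point $\bar x=(-s_{k+2},2s_{k+2})$ its gradient is $\frac9{20}s_k(2,1)$, and the constraint $2x_1+x_2\ge0$ is active. So $\bar x$ is the unique minimizer.

The two branching quantities are $\frac{15}{16}s_k(1+s_{k+2})$ and $\frac38s_k(1-2s_{k+2})$. The first is larger, so GOA creates the box $[-s_{k+2},1]\times[-s_{k+1},1]$. After exchanging the coordinates, this is the same situation with $k+1$ in place of $k$.

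Evaluating at the origin shows that the $k$th box has bound at most $-s_k-s_{k+1}$. Hence $\mu^k<-4^{-k-1}$ for every $k$. GOA never closes its gap, and it needs at least $\log_4(1/\varepsilon)-1$ iterations to reduce the gap to $\varepsilon$.

Midpoint bisection fails in the same way. The relative position of the origin in the first side of its box is always $\frac15,\frac25,\frac35$ or $\frac45$. After $k$ bisections, that box therefore still has $G_B(0)\ge4^{-k-1}$.

## 6 Conclusion

For objectives with concave part $-\frac\rho2\|z\|^2$, the asymptotic convergence statement of [11] can be replaced by a guarantee on each instance. The number of bounding problems solved by LGOA is within a factor depending only on $n$ of the size of the best subdivision based on convex envelopes, also when exact optimality is required. With an exact penalty, the original $\omega$-subdivision has the optimal worst-case order, but it lacks this property. For general DC objectives and a large penalty parameter, DCA never increases the violation of complementarity.

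We have not tested LGOA numerically. The comparison does not cover relaxations stronger than (4), and we have not treated the problem in which the follower must solve a nonconvex program (2) globally.
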